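# A Short Proof of the Generative Exponent Theorem for Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damian, Pillaud-Vivien, Lee and Bruna showed that one integer, the generative exponent $k^\star$, governs efficient learning of a Gaussian single-index model. Statistical Query (SQ) algorithms and low-degree polynomials need about $d^{k^\star/2}$ samples, and a partial trace estimator attains this rate. We give short proofs of all three statements.

For the upper bound, we write the Hermite tensor as a conditional expectation of a product of independent Gaussian vectors. One estimate then controls every step of the estimator, for every exponent, and the only random matrix argument is a net bound. For the SQ bound, we average over the directions that a query can detect and apply Cauchy–Schwarz. The low-degree bound reduces to a geometric series. The proofs also improve the logarithmic factor in the upper bound, allow $e^{\sqrt d/2}$ queries in the SQ bound, and cover models with infinite $\chi^2$-information.

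## 1 Introduction

### 1.1 Problem Setup

We study the recovery of a planted direction from labelled Gaussian data. Write $\gamma_d=N(0,I_d)$.

**Definition 1.1 (Gaussian Single-Index Model).** Let $\mathsf P$ be the law of a pair $(Z,Y)$ of dependent real random variables with $Z\sim\gamma_1$. For $w\in S^{d-1}$, let $\mathbb P_w$ be the law of $(X,Y)$, where $X=Zw+X^\perp$ and $X^\perp\sim N(0,I-ww^\top)$ is independent of $(Z,Y)$. The null model is $\mathbb P_0=\gamma_d\otimes\mathsf P_y$, where $\mathsf P_y$ is the law of $Y$.

The learner sees $n$ i.i.d. samples from $\mathbb P_w$ and must find $w$ up to sign. We assume no regularity of $\mathsf P$. In particular, $Y$ may be a function of $Z$.

### 1.2 Background and Related Work

The sample complexity of efficient learners was determined in [DPLB24]. The longest part of that proof analyses a partial trace estimator adapted from tensor PCA [HSSS16]. It treats four situations separately:

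- Even exponents $k\ge4$ use the universality theorem of [BvH24].
- The exponent $k=2$ is quoted from [MM18].
- Odd exponents use orthogonal polynomials for the $\chi^2$ law.
- Power iteration has its own concentration argument.

The SQ bound there combines the statistical dimension of [FGR+17] with a construction of spherical codes.

Later work reaches the same rate in wider settings. The papers [JKMS25, LM26] use spherical harmonics, and [JKMS25] explains the partial trace as a projection onto harmonics of degree one or two. The paper [DLB25] concentrates a matrix-valued U-statistic, and [CWL+25] analyses gradient-based training up to logarithmic factors. For models with infinite $\chi^2$-information, [DKRS23, DIKR25] prove SQ bounds by truncation and a term-by-term Hermite analysis, with a small loss in the exponent.

Our proofs need no matrix concentration theorem, spherical harmonics, radial polynomials, codes or general SQ theorem. The textbook facts we use are listed at the end of this section, and borrowed ideas are credited in Sections 3.3 and 4.

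### 1.3 Summary of Main Results

We prove the following theorem of [DPLB24].

**Theorem 1.2 (informal version of Theorems 3.2, 3.4, 4.1 and Corollary 4.5).** *Let $\mathsf P$ have generative exponent $k^\star$.*

1. *An SQ algorithm with polynomially many queries needs $n\gtrsim d^{k^\star/2}$ to correlate with $w$.*
2. *Polynomials of polylogarithmic degree need $n\ge d^{k^\star/2}/\mathrm{polylog}(d)$ to tell the planted model from the null.*
3. *A polynomial-time estimator finds $w$ to accuracy $\epsilon$ from $O(d^{k^\star/2}+d/\epsilon^2)$ samples, even if $\mathsf P$ is unknown.*

A few side conditions in the formal statements of [DPLB24] need adjusting, and we identify them in Section 3.3 and after Algorithm 1. We do not revisit that paper's complementary results on smooth links, exhaustive search and the spectrum of the estimator.

**Notations.** We write $|\cdot|$ for the absolute value, the Euclidean norm and the operator norm, and $\|V\|_r=(\mathbb E|V|^r)^{1/r}$ for random $V$. For tensors, $\|A\|_F$ is the Frobenius norm and $S[A]$ contracts $A$ against the last indices of $S$. Constants in $\lesssim$ depend only on the order $k$ unless stated otherwise.

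**Hermite Polynomials.** The Hermite tensors are $\mathbf h_k=(-1)^k\nabla^k\gamma_d/(\sqrt{k!}\,\gamma_d)$. Equivalently,
$$e^{u\cdot x}=e^{|u|^2/2}\sum_{k\ge0}\mathbf h_k(x)[u^{\otimes k}]/\sqrt{k!}.\tag{1}$$
For $d=1$ they form the orthonormal basis $(h_k)$ of $L^2(\gamma_1)$. For a unit vector $w$, the polynomial $h_k(w\cdot x)=\mathbf h_k(x)[w^{\otimes k}]$ is orthogonal to all polynomials of lower degree. For $g\sim\gamma_d$,
$$\mathbb E[\mathbf h_k(g)\,h_j(w\cdot g)]=\mathbf 1_{j=k}\,w^{\otimes k},\qquad \|\mathbf h_k(g)[A]\|_2\le\|A\|_F.\tag{2}$$

**Standard Facts.** Let $r\ge2$.

- **(H)** Hypercontractivity [O'D14]. A polynomial $p$ of degree at most $k$ in Gaussian variables satisfies $\|p\|_r\le r^{k/2}\|p\|_2$.
- **(K)** Symmetrization and Khintchine's inequality [dlPG99]. Independent real variables $U_i$ satisfy $\|\sum_i(U_i-\mathbb EU_i)\|_r\le2\sqrt r\,\|(\sum_iU_i^2)^{1/2}\|_r$.
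- **(N)** Nets [Ver18]. There is a set $\mathcal N$ of at most $9^d$ unit vectors with $|W|\le2\max_{u,v\in\mathcal N}u^\top Wv$ for every $d\times d$ matrix $W$.
- **(S)** The sphere [Bal97]. For uniform $w$ and a fixed unit vector $v$, the density of $w\cdot v$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$, and $\Pr(|w\cdot v|\ge s)\le2e^{-ds^2/2}$.

## 2 The Generative Exponent

**Definition 2.1 (Generative Exponent, [DPLB24]).** Let $\zeta_j(Y)=\mathbb E[h_j(Z)\mid Y]$ and $\lambda_j=\|\zeta_j(Y)\|_2\le1$. Then $k^\star=\min\{j\ge1:\lambda_j\ne0\}$.

Formally, $d\mathbb P_w/d\mathbb P_0=\sum_j\zeta_j(y)h_j(w\cdot x)$. This density need not exist, but the expansion is always valid when tested against polynomials.

**Lemma 2.2 (Conditional Expansion).** *For every polynomial $f$ on $\mathbb R^d$,*
$$\mathbb E_{\mathbb P_w}[f(X)\mid Y]=\sum_{j\le\deg f}\zeta_j(Y)\,\mathbb E_{g\sim\gamma_d}[f(g)h_j(w\cdot g)].$$
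*In particular, $\mathbb E_{\mathbb P_w}[\mathbf h_k(X)\mid Y]=\zeta_k(Y)w^{\otimes k}$.*

Averaging over $w$ can turn the formal expansion into a true density.

**Lemma 2.3 (Mixtures).** *Let $\mu$ be a probability measure on $S^{d-1}$, and let $m=w\cdot w'$ for independent $w,w'\sim\mu$. Suppose that*
$$\chi_\mu:=\sum_{j\ge k^\star}\lambda_j^2\,\mathbb E[m^j]<\infty.$$
*Then $\mathbb E_{w\sim\mu}\mathbb P_w$ has a density $\mathcal R_\mu$ with respect to $\mathbb P_0$, and $\mathrm{Var}_{\mathbb P_0}(\mathcal R_\mu)=\chi_\mu$.*

The terms of $\chi_\mu$ are nonnegative because $\mathbb E[m^j]=\|\mathbb E_\mu w^{\otimes j}\|_F^2$. Both lemmas are proved in Appendix A.

## 3 Computational Lower Bounds

In this section $k=k^\star$ and $\lambda=\lambda_{k^\star}$. Proofs are in Appendix B.

### 3.1 SQ Framework for Single-Index Models

A query is a function $\phi:\mathbb R^d\times\mathbb R\to[0,1]$. If its mean is $p$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\sqrt{p(1-p)/n}+1/n$ of $p$.

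A query whose mean is too large for every $w$ in a set $B$ also detects the mixture over $B$. The next lemma shows that this mixture is close to the null unless $B$ is tiny.

**Lemma 3.1 (Large Sets).** *Let $d\ge5$, and let $\mu$ be uniform on a set $B\subset S^{d-1}$ of normalized measure at least $e^{-\sqrt d}$. Then $\chi_\mu\lesssim(\lambda^2+d^{-1/2})\,d^{-k/2}$.*

**Theorem 3.2 (Statistical Query Lower Bound).** *There is $c_k>0$ such that the following holds for $d\ge5$ and*
$$n\le\frac{c_k\,d^{k/2}}{\lambda^2+d^{-1/2}}.$$
*For uniform $w$ and a suitable $\mathrm{VSTAT}(n)$ oracle, the output $\hat w\in S^{d-1}$ of any adaptive randomized algorithm with $Q$ queries satisfies*
$$\Pr(|\hat w\cdot w|\ge s)\le2Qe^{-\sqrt d}+2e^{-ds^2/2}\qquad\text{for all }s>0.$$

**Remark 3.3 (Choice of Prior).** No finite family of directions can prove this for all $\mathsf P$. Suppose $Y=\psi(Z)$ has no atoms. Then the queries $\mathbf 1\{y=\psi(v\cdot x)\text{ for some }v\in V\}$ locate $\pm w$ within any finite family by bisection. The finite-family argument of [DPLB24] bounds the self-correlation $\chi^2(\mathbb P_w\|\mathbb P_0)$ by $1$, whereas it is infinite for such models.

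### 3.2 The Low Degree Polynomial Method

Consider polynomials $f$ of total degree at most $D$ in $x_1,\dots,x_n$, whose coefficients are square-integrable functions of the labels. Let $\mathcal R_{\le D}$ be the element of this subspace of $L^2(\mathbb P_0^{\otimes n})$ that represents the functional $f\mapsto\mathbb E_w\mathbb E_{\mathbb P_w^{\otimes n}}f$, with $w$ uniform. It is the projection of the likelihood ratio whenever that ratio lies in $L^2$. Under the low-degree conjecture [Hop18, KWB19], a bounded norm rules out efficient strong detection, and a norm $1+o(1)$ rules out efficient weak detection.

Let $G\sim\gamma_1$, $\delta=n/d^{k/2}$ and $\eta=\sqrt{D/d}$. With sums over $0\le j\le D/k$, put
$$u_j(s)=\mathbb E|G|^{kj}\,\frac{(s\delta)^j}{j!},\qquad\Phi=\sum_j\mathbf 1_{2\mid kj}\,u_j(\lambda^2)=\sum_j\mathbf 1_{2\mid kj}\,(kj-1)!!\,\frac{(\lambda^2\delta)^j}{j!}.$$

**Theorem 3.4 (Low-Degree Lower Bound).** *For $1\le D\le d/4$,*
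$$-\sum_j\Big(\frac{j^2}n+\frac{k^2j^2}d\Big)\mathbf 1_{2\mid kj}\,u_j(\lambda^2)\ \le\ \|\mathcal R_{\le D}\|_2^2-\Phi\ \le\ \sum_j\big[u_j(\lambda^2+2\eta)-u_j(\lambda^2)\big].$$

**Corollary 3.5.** *In the same setting:*

*(i) If $\kappa:=ek(\lambda^2+2\eta)\,\delta\,D^{\max(k/2-1,\,0)}<1$, then $\|\mathcal R_{\le D}\|_2^2\le1/(1-\kappa)$.*

*(ii) As $n,d\to\infty$, we have $\|\mathcal R_{\le D}\|_2^2=(1+o(1))\Phi$ under either of the following conditions.*

- *(a) $\eta\ll\lambda^2$, and $\sum_ju_j(t\lambda^2)=O(1)$ for some fixed $t>1$.*
- *(b) $D^2\ll n$, $D^{3/2}\ll\lambda^2\sqrt d$ and, if $k$ is odd, $\delta D^{(k+3)/2}\ll\sqrt d$.*

Part (i) gives both detection thresholds. The norm is $1+o(1)$ when $D=\log^2d$ and $n\le d^{\gamma}$ with $\gamma<k/2$. For $k\ge2$, its square is at most $2$ when $n\le d^{k/2}/(4ekD^{k/2-1})$.

### 3.3 Discussion

**Comparison with the original SQ bound.** Theorem 3.2 of [DPLB24] asserts that $d^r$ queries force $n\gtrsim\lambda^{-2}(d/r^2)^{k/2}$, for $r\le d^{1/4}$ and $\lambda^2\ge r/\sqrt d$. Its proof tacitly takes $r\gtrsim1$. In that range $d^re^{-\sqrt d}\to0$ and $d^{-1/2}\lesssim\lambda^2$, so our theorem gives the same conclusion without the loss $r^{-k}$.

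**Comparison with the original low-degree bound.** The strong detection threshold is printed in [DPLB24] without a constant factor. One is needed: for $Y=|Z|$ and $n=d$, the sum $\Phi=\sum_j\binom{2j}j2^{-j}$ diverges with $D$.

The formula $(1+o(1))\Phi$ is stated there for all $D\ll\lambda^2\sqrt d$. Condition (a) recovers that range below the threshold. Above the threshold a restriction like (b) is necessary. Take $k=4$, $\lambda_5\ne0$, $\delta=1$ and $D=4j+2$ with $1\ll D\ll\sqrt d$. In formula (5) below, the multi-indices with $j-2$ fours and two fives already add a term of order $(D^3/d)\Phi$.

**Origin of the arguments.** Applying Cauchy–Schwarz to a set of alternatives is the average-correlation method of [FGR+17]; see also [BBH+21]. Continuous priors appear in the SQ bounds of [DH21, DKRS23], and the latter uses the finite $\chi^2$-divergence of the full mixture to control a remainder. The proof of Lemma 3.1 uses the level-$k$ inequality [O'D14], and its conclusion is akin to the overlap estimates of [CR12]. Our low-degree proof starts from the same expansion as [KWB19, DPLB24]. Only the summation is changed.

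## 4 Partial Trace Estimator

Fix $k\ge1$ and a label transformation $\mathcal T:\mathbb R\to[-1,1]$. For a batch of samples, let $S$ be the average of $\mathcal T(y_i)\mathbf h_k(x_i)$. A *power step* replaces $v$ by the normalization of $S[v^{\otimes(k-1)}]$.

> **Algorithm 1** ([DPLB24]). Every step uses a fresh batch.
>
> 1. *Warm start*, with $\lfloor n/2\rfloor$ samples. For even $k$, let $v$ be a unit eigenvector of $S[I^{\otimes(k-2)/2}]$ whose eigenvalue has the largest modulus. For odd $k$, let $v$ be the normalization of $S[I^{\otimes(k-1)/2}]$.
> 2. *Only for odd $k\ge3$:* for $i=1,\dots,J$, make a power step with $\lfloor n/2^{i+2}\rfloor$ samples.
> 3. Make a power step with $\lfloor n/4\rfloor$ samples and output $\hat w=v$.

Here $J$ is any integer with $d^{1/4}\le2^J\le2d^{k/2-1}$, such as $\lceil\frac14\log_2d\rceil$. For $k\ge5$ this includes the $\log d$ rounds printed in [DPLB24]. For $k=3$ we stop earlier, since the last of $\log d$ batches would hold fewer than $d$ samples.

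**Theorem 4.1 (Statistical Guarantee).** *Let $k\ge1$, $\lambda_k>0$ and $\epsilon\in(0,1]$. There are a constant $C_k$ and a transformation $\mathcal T$ such that, if*
$$n\ge C_k\,\frac{\log^k(3/\lambda_k)}{\lambda_k^2}\Big(d^{k/2}+\frac d{\epsilon^2}\Big),$$
*then Algorithm 1 achieves $(\hat w\cdot w)^2\ge1-\epsilon^2$ with probability at least $1-\exp(-d^{1/(12k)})$.*

This is Theorem 4.1 of [DPLB24], with $\log^k$ in place of $\log^{2k}$. The difficulty is that each summand of $S[A]$ uses the same $x_i$ in its contracted indices and in its free ones. The following identity separates them.

**Lemma 4.2 (Decoupling).** *Let $g^1,\dots,g^k\sim\gamma_d$ be independent and $X=k^{-1/2}\sum_lg^l$. Then*
$$\mathbf h_k(X)=\frac{k^{k/2}}{\sqrt{k!}}\;\mathbb E[g^1\otimes\dots\otimes g^k\mid X].$$

The label sees the $g^l$ only through their components along $w$. So after Jensen's inequality, the free indices orthogonal to $w$ carry Gaussian vectors that are independent of everything else. The $g^l$ appear only in the analysis.

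Choose $\nu\in(0,1]$ with $\mathbb E\mathcal T(Y)^2\le\nu$, and set
$$\beta=\mathbb E[\mathcal T(Y)h_k(Z)],\qquad L=\log(e^2/\nu),\qquad\sigma^2=\nu L^k,\qquad q=6d^{1/(12k)}.\tag{3}$$
By Lemma 2.2, $\mathbb ES=\beta w^{\otimes k}$.

**Proposition 4.3 (Noise Estimate).** *Let $\Delta=S-\beta w^{\otimes k}$ for a batch of size $n$ with $n\nu\ge d$. Let $A$ be a fixed tensor of order $k-j$ with $\|A\|_F\le1$, where $j\in\{0,1,2\}$. If $j=2$, assume also that $n\nu\ge d^{k/2}$. Then*
$$\|\Delta[A]\|_q\lesssim\begin{cases}\sigma\sqrt{q/n},&j=0,\\ \sigma\sqrt{d/n},&j=1,2.\end{cases}$$

The estimate depends on $A$ only through its Frobenius norm, so it covers partial traces and power steps at once. It remains to compare it with the signal $\beta\langle A,w^{\otimes(k-j)}\rangle$ at each step.

**Proposition 4.4 (Arbitrary Transformations).** *There is $K=K(k)$ such that, if $\beta\ne0$, $\epsilon\in(0,1]$ and*
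$$n\ge K^2\max(\sigma^2/\beta^2,\,1/\nu)\,(d^{k/2}+d/\epsilon^2),$$
*then Algorithm 1 achieves $(\hat w\cdot w)^2\ge1-\epsilon^2$ with probability at least $1-e^{-q}$.*

Theorem 4.1 follows by taking $\mathcal T$ to be a truncation of $\zeta_k$. The proofs are in Appendices C and D.

**Origin of the arguments.** Lemma 4.2 is the classical identity behind the decoupling of Gaussian chaos [AG93, dlPG99]. Our contribution is to apply it inside the labelled model and so obtain Proposition 4.3. A related conditional Jensen step is used for moment tensors in [CS26]. The truncated $\zeta_k$ and the splitting along $w$ come from [DPLB24]. Appendix D uses Hölder's inequality with a logarithmic exponent as in [DNGL23], and a self-bounding step as in [Rud99].

**Extension to unknown $\mathsf P$.** Proposition 4.4 only needs $\beta\ne0$, which a random $\mathcal T$ provides. The order can be selected on held-out data, as in [DH18, DPLB24].

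**Corollary 4.5 (Unknown $\mathsf P$ and $k^\star$).** *For each $\bar k$ there is a polynomial-time estimator, independent of $\mathsf P$, with the following guarantee. Let $\epsilon,\delta_0\in(0,1]$. If $k^\star\le\bar k$ and $n\ge C(\mathsf P,\bar k,\delta_0)(d^{k^\star/2}+d/\epsilon^2)$, then $(\hat w\cdot w)^2\ge1-\epsilon^2$ with probability at least $1-\delta_0-\exp(-d^{1/(12\bar k)})$.*

## 5 Conclusions

Two averaging steps account for the simplification. Viewing the Hermite tensor as an average of decoupled products reduces the upper bound to weighted sums of independent Gaussians. Averaging the model over a set of directions reduces the SQ bound to one variance computation, even when each $\mathbb P_w$ is singular. Jensen's inequality loses a constant depending on $k$, so the sharp constant in the spectral threshold still calls for the finer tools of [DPLB24].

## A Proofs of Section 2

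*Proof of Lemma 2.2.* We have $\mathbb E[f(X)\mid Z,Y]=\bar f(Z)$, where $\bar f(z)=\mathbb Ef(zw+X^\perp)$. This is a polynomial of degree at most $\deg f$, and its $j$th Hermite coefficient is $\mathbb E[f(g)h_j(w\cdot g)]$. Expand $\bar f$ and condition on $Y$. The last claim follows from (2). ∎

*Proof of Lemma 2.3.* By (2), the functions $\zeta_j(y)\,\mathbb E_{w\sim\mu}h_j(w\cdot x)$ are orthogonal in $L^2(\mathbb P_0)$, with squared norms $\lambda_j^2\,\mathbb E[m^j]$. Their sum $\mathcal R_\mu$ over $j\ge0$ therefore converges, and has mean $1$ and variance $\chi_\mu$. By Lemma 2.2,
$$\mathbb E_{w\sim\mu}\mathbb E_{\mathbb P_w}[f(X)b(Y)]=\mathbb E_{\mathbb P_0}[\mathcal R_\mu\,f(X)b(Y)]$$
for polynomial $f$ and bounded $b$. Both sides are continuous in $f\in L^2(\gamma_d)$, because $X\sim\gamma_d$ under every $\mathbb P_w$. Polynomials are dense, so the identity extends to indicators $f$. The two measures thus agree on rectangles, and hence coincide. ∎

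## B Proofs of Section 3

### B.1 Proof of Theorem 3.2

*Proof of Lemma 3.1.* Let $g\sim\gamma_d$, $t=\sqrt d\ge2$ and $f=\mathbf 1\{g/|g|\in B\}/\Pr(g/|g|\in B)$. Then $\|f\|_{t/(t-1)}\le e$. For $\|A\|_F=1$, Hölder's inequality, (H) and (2) give $\mathbb E[f\,\mathbf h_l(g)[A]]\le e\,t^{l/2}$. Hence
$$\|\mathbb E[f\,\mathbf h_l(g)]\|_F\le e\,d^{l/4}.$$

By (1), $g^{\otimes j}$ is a linear combination of the symmetrizations of $\mathbf h_{j-2i}(g)\otimes I^{\otimes i}$, with coefficients independent of $d$. Symmetrization does not increase the Frobenius norm, and $\|I^{\otimes i}\|_F=d^{i/2}$. So $\|\mathbb E[fg^{\otimes j}]\|_F\le C_jd^{j/4}$.

The length and direction of $g$ are independent, so $\mathbb E[fg^{\otimes j}]=\mathbb E|g|^j\cdot\mathbb E_\mu w^{\otimes j}$. For $j\ge2$ we have $\mathbb E|g|^j\ge d^{j/2}$, which gives
$$\mathbb E[m^j]=\|\mathbb E_\mu w^{\otimes j}\|_F^2\le C_j^2\,d^{-j/2}.\tag{4}$$

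For the terms $j>k$ of $\chi_\mu$, use $\lambda_j\le1$ and
$$\sum_{j>k}|m|^j\le2|m|^{k+1}+\frac{2\cdot\mathbf 1\{|m|>1/2\}}{1-m^2}.$$
By (4), $\mathbb E|m|^{k+1}\le(\mathbb Em^{2k+2})^{1/2}\lesssim d^{-(k+1)/2}$. The density of $\mu$ is at most $e^{\sqrt d}$, so by (S) the last term has mean at most $2e^{\sqrt d}\sqrt d\,(3/4)^{(d-5)/2}\lesssim d^{-(k+1)/2}$. The term $j=k$ is $\lesssim\lambda^2d^{-k/2}$ by (4). ∎

*Proof of Theorem 3.2.* Choose $c_k$ so that Lemma 3.1 gives $\chi_\mu\le1/n$. Fix a query $\phi$, with mean $p_w$ under $\mathbb P_w$ and $p_0$ under $\mathbb P_0$. Put $\tau=\sqrt{p_0(1-p_0)/n}$ and $B_\pm=\{w:\pm(p_w-p_0)>\tau\}$.

Suppose one of $B_\pm$ had measure at least $e^{-\sqrt d}$, and let $\mu$ be uniform on it. Lemma 2.3 and Cauchy–Schwarz would give
$$\tau<|\mathbb E_\mu p_w-p_0|=|\mathrm{Cov}_{\mathbb P_0}(\mathcal R_\mu,\phi)|\le\sqrt{\chi_\mu\,p_0(1-p_0)}\le\tau,$$
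a contradiction. So outside a set of measure $2e^{-\sqrt d}$, the gap $t=|p_w-p_0|$ satisfies
$$t^2\le\frac{p_0(1-p_0)}n\le\frac{p_w(1-p_w)+t}n.$$
This implies $t\le\sqrt{p_w(1-p_w)/n}+1/n$, so $p_0$ is an admissible answer.

Let the oracle answer $p_0$ when that is admissible, and $p_w$ otherwise. Fix the algorithm's random seed and run it on the answers $p_0$. The resulting $Q$ queries and output $v$ do not depend on $w$. The true run coincides with this one except with probability $2Qe^{-\sqrt d}$, and (S) bounds $\Pr(|v\cdot w|\ge s)$. ∎

### B.2 Low Degree Polynomial Lower Bound

*Proof of Theorem 3.4.* Given $w$ and the labels, the $x_i$ are independent. Applying Lemma 2.2 to each factor of a monomial shows that
$$\mathcal R_{\le D}=\mathbb E_w\sum_{|\alpha|\le D}\prod_{i=1}^n\zeta_{\alpha_i}(y_i)h_{\alpha_i}(w\cdot x_i),$$
where $\alpha\in\mathbb N^n$ and $|\alpha|=\sum_i\alpha_i$. Let $m$ be the overlap of two independent uniform directions. By (2),
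$$\|\mathcal R_{\le D}\|_2^2=\sum_{|\alpha|\le D}\mathbb E[m^{|\alpha|}]\prod_i\lambda_{\alpha_i}^2.\tag{5}$$
Odd moments of $m$ vanish, and $\mathbb Em^p=\mathbb EG^p/\big(d(d+2)\cdots(d+p-2)\big)$ for even $p$. Hence
$$(1-p^2/d)\,\mathbb EG^p\le d^{p/2}\,\mathbb Em^p\le\mathbb EG^p.$$

Group the terms of (5) by the number $j$ of nonzero entries of $\alpha$. In a nonzero term these entries are all at least $k$, so $j\le D/k$.

The terms whose nonzero entries all equal $k$ contribute $\binom nj\lambda^{2j}\mathbb Em^{kj}$. Since $1-j^2/n\le\binom njj!/n^j\le1$, this is $\mathbf 1_{2\mid kj}u_j(\lambda^2)$ times a factor in $[1-j^2/n-k^2j^2/d,\,1]$.

The other terms are nonnegative and have $|\alpha|=kj+i\le D$ with $i\ge1$. Cauchy–Schwarz and $\mathbb E|G|^{p+2}=(p+1)\mathbb E|G|^p$ give
$$\mathbb E|G|^{p+1}\le\sqrt{p+1}\;\mathbb E|G|^p.\tag{6}$$
Therefore $\mathbb Em^{kj+i}\le\eta^i\,d^{-kj/2}\,\mathbb E|G|^{kj}$. Using $\lambda_l\le1$ and $\eta\le1/2$, these terms sum to at most
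$$\frac{\delta^j}{j!}\,\mathbb E|G|^{kj}\big[(\lambda^2+\eta+\eta^2+\cdots)^j-\lambda^{2j}\big]\le u_j(\lambda^2+2\eta)-u_j(\lambda^2).\qquad∎$$

*Proof of Corollary 3.5.* (i) The squared norm is at most $\sum_ju_j(\lambda^2+2\eta)$. The bounds $\mathbb E|G|^{kj}\le(kj)^{kj/2}$, $j!\ge(j/e)^j$ and $kj\le D$ show that the $j$th term is at most $\kappa^j$.

(ii) The upper error in Theorem 3.4 equals $\sum_j[(1+2\eta/\lambda^2)^j-1]\,u_j(\lambda^2)$. Under (a), $u_j(\lambda^2)=O(t^{-j})$. Both errors then vanish by dominated convergence, while $\Phi\ge1$.

Under (b), the lower error is at most $(D^2/n+D^2/d)\Phi=o(\Phi)$, and each bracket is $O(D\eta/\lambda^2)=o(1)$. This handles the terms with $kj$ even. If $kj$ is odd, then $k(j-1)$ is even, and (6) gives $u_j(\lambda^2)\le\lambda^2\delta D^{k/2}u_{j-1}(\lambda^2)$. These terms contribute $O(\delta D^{k/2+1}\eta)\Phi=o(\Phi)$. ∎

## C Proofs of Section 4

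Throughout, $\Pi=I-ww^\top$. We use the two lemmas of Appendix D.

### C.1 The Noise Estimate

*Proof of Lemma 4.2.* Let $f$ be smooth and compactly supported. Integrate by parts once in each $g^l$, and then use the definition of $\mathbf h_k$:
$$\mathbb E[f(X)\,g^1\otimes\dots\otimes g^k]=k^{-k/2}\,\mathbb E[\nabla^kf(X)]=k^{-k/2}\sqrt{k!}\;\mathbb E[f(X)\mathbf h_k(X)].\qquad∎$$

*Proof of Proposition 4.3.* **Case $j=0$.** Apply (K) and Lemma D.1 to $a_i=\mathcal T(y_i)\mathbf h_k(x_i)[A]$. This gives $\|\Delta[A]\|_q\le2\sqrt q\,\|a\|_q/n\lesssim\sigma\sqrt{q/n}$.

For $j\ge1$, generate the data by drawing independent $g_i^l\sim\gamma_d$, setting $x_i=k^{-1/2}\sum_lg_i^l$, and drawing $y_i$ from its conditional law given $w\cdot x_i$. By Lemma 4.2,
$$S=\frac{k^{k/2}}{\sqrt{k!}}\,\mathbb E[\tilde S\mid\text{data}],\qquad\tilde S=\frac1n\sum_i\mathcal T(y_i)\,g_i^1\otimes\dots\otimes g_i^k.$$
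By Jensen's inequality, we may replace $S$ by $\tilde S$ in the $L^q$ norm of any linear image, at the cost of a constant.

Put $a_i=\mathcal T(y_i)\langle A,g_i^{j+1}\otimes\dots\otimes g_i^k\rangle$. The inner product has $L^2$ norm $\|A\|_F$, so Lemma D.1 applies. The Gaussian vectors $\Pi g_i^l$ with $l\le j$ are independent of each other and of $a=(a_1,\dots,a_n)$.

**Case $j=1$.** Splitting along $w$ gives
$$|\Delta[A]|\le|\Delta[w\otimes A]|+|\Pi S[A]|.$$
The case $j=0$ bounds the first term, since $q\le6d$. For the second, $\Pi\tilde S[A]=\frac1n\sum_ia_i\Pi g_i^1$ has the law of $\frac1n|a|\,\Pi g$ with an independent $g\sim\gamma_d$. Since $\mathbb E|g|^{2r}=d(d+2)\cdots(d+2r-2)$ for integers $r$, we have $\|g\|_q\lesssim\sqrt d$. Lemma D.1 now gives $\|\Pi\tilde S[A]\|_q\lesssim\sigma\sqrt{d/n}$.

**Case $j=2$.** The matrix $\Delta[A]$ is symmetric, so
$$|\Delta[A]|\le2|\Delta[w\otimes A]|+|\Pi S[A]\Pi|.$$
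The case $j=1$ bounds the first term. For the second, $\Pi\tilde S[A]\Pi=\frac1n\sum_ia_i(\Pi g_i^1)(\Pi g_i^2)^\top$. Given $a$, this has the law of $\frac1n\Pi W\Pi$ with $W$ as in Lemma D.2. Hence
$$\|\Pi\tilde S[A]\Pi\|_q\lesssim\frac{\sqrt d\,\|a\|_q+d\,\|a_{\max}\|_q}n.$$
Lemma D.1 gives $\sqrt d\,\|a\|_q\lesssim\sigma\sqrt{dn}$. If $k\ge3$, it also gives $d\|a_{\max}\|_q\lesssim\sigma\sqrt{dn}$, because $(n\nu)^{1/3}\ge\sqrt d$. If $k=2$, then $A$ is a scalar, so $d\,a_{\max}\le d\le\sqrt{dn\nu}\le\sigma\sqrt{dn}$. ∎

### C.2 Proof of Theorem 4.1

*Proof of Proposition 4.4.* Give the first and last steps the index $i=0$, and set $J=0$ if there is no loop. A step of index $i$ has a batch of size $n'\ge n/2^{i+3}$. For $K\ge4$, the upper bound on $J$ ensures that every batch meets the hypotheses of Proposition 4.3.

Each step computes $S[A]$ for a tensor $A$ determined by earlier batches. Rescale so that $\|A\|_F=1$, and let $\theta=|\langle A,w\otimes\dots\otimes w\rangle|$. Apply Proposition 4.3 to $A$, and in vector steps also to $w\otimes A$. This makes at most $2J+4\lesssim q$ applications.

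Markov's inequality gives $\Pr(|V|>t\|V\|_q)\le t^{-q}$. So for a suitable $C=C(k)$, with probability at least $1-e^{-q}$, every step computes a multiple of
$$\rho\,ww^\top+E\quad(|E|\le1)\qquad\text{or}\qquad\rho\,w+\xi\quad(|\xi|\le1,\ |\xi\cdot w|\le d^{-1/4}).$$
Here we used $q\le6\sqrt d$, and
$$\rho=\frac{|\beta|\,\theta}{C\sigma\sqrt{d/n'}}\gtrsim K\theta\,2^{-i/2}\max\big(d^{(k-2)/4},\,1/\epsilon\big).\tag{7}$$
In a vector step with $\rho\ge2d^{-1/4}$, the component along $w$ is at least $\rho/2$ and the orthogonal part has norm at most $1$. The new unit vector therefore satisfies
$$|v\cdot w|\ge\min(\rho/4,\,1/2),\qquad1-(v\cdot w)^2\le4/\rho^2.\tag{8}$$
We now take $K$ large and follow the algorithm.

**Even $k$.** The warm start has $\theta=d^{-(k-2)/4}$, so $\rho\gtrsim K$. With $M=\rho ww^\top+E$,
$$\rho(v\cdot w)^2+1\ge|v^\top Mv|\ge|w^\top Mw|\ge\rho-1.$$
Hence $|v\cdot w|\ge1/2$.

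**Odd $k\ge3$.** Put $b_i=\min(2^id^{-1/4},1)$. We show by induction that $|v\cdot w|\ge b_i/2$ after step $i$. By (8), it suffices that $\rho\gtrsim Kb_i$ at that step. This holds for the warm start, where $\theta=d^{-(k-1)/4}$. For $1\le i\le J$, the induction hypothesis gives $\theta\ge(b_i/4)^{k-1}$, so
$$\rho\gtrsim Kb_i\,2^{-i/2}(b_id^{1/4})^{k-2}=Kb_i\,2^{-i/2}\min\big(2^{i(k-2)},\,d^{(k-2)/4}\big)\ge Kb_i/\sqrt2.$$
The last inequality uses $2^i\le2d^{k/2-1}$. Since $b_J=1$, the loop ends with $|v\cdot w|\ge1/2$.

**Last step.** Now $\theta=|v\cdot w|^{k-1}\ge2^{1-k}$, which for $k=1$ holds whatever $v$ is. Thus $\rho\gtrsim K/\epsilon$, and (8) gives the claim. ∎

*Proof of Theorem 4.1.* Write $\zeta=\zeta_k(Y)$, $\lambda=\lambda_k$, $\ell=\log(3/\lambda)\ge1$ and $R=e(16\ell)^{k/2}$. Take
$$\mathcal T(Y)=R^{-1}\zeta\,\mathbf 1\{|\zeta|\le R\},\qquad\nu=\lambda^2/R^2.$$
By Jensen's inequality and (H), $\|\zeta\|_r\le r^{k/2}$. Cauchy–Schwarz and Markov's inequality give
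$$\mathbb E[\zeta^2\mathbf 1\{|\zeta|>R\}]\le\|\zeta\|_4^2\,\big(\|\zeta\|_{4\ell}/R\big)^{2\ell}\le4^k(e2^k)^{-2\ell}\le\lambda^2/9.$$
So $\beta=\mathbb E[\mathcal T(Y)\zeta]\ge\lambda^2/(2R)$. Also $L=\log(e^2R^2/\lambda^2)\lesssim\ell$. Hence $\sigma^2/\beta^2\le4L^k/\lambda^2$ and $1/\nu=R^2/\lambda^2$ are both $\lesssim\ell^k/\lambda^2$. Apply Proposition 4.4. ∎

### C.3 Proofs for Unknown $\mathsf P$

*Proof of Corollary 4.5.* Constants here may depend on $\bar k$. Let $u(y)=1/(1+e^{-y})$, draw $\omega$ uniformly from $[0,1]$, and take $\mathcal T(y)=e^{-\omega u(y)}$ and $\nu=1$. Write $\beta_k=\mathbb E[\mathcal T(Y)\zeta_k(Y)]$.

The coefficient $\beta_{k^\star}$ is an entire function of $\omega$. If it vanished identically, $\zeta_{k^\star}$ would be orthogonal to every power of $u$. These powers span a dense subspace of $L^2(\mathsf P_y)$, because $u$ is bounded and injective, so this would contradict $\lambda_{k^\star}>0$. Thus $\beta_{k^\star}$ has finitely many zeros in $[0,1]$. For some $b=b(\mathsf P,\delta_0)\in(0,1]$, we therefore have $|\beta_{k^\star}|\ge b$ with probability at least $1-\delta_0$.

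Take $n\ge C_{\bar k}b^{-2}(d^{k^\star/2}+d/\epsilon^2)$ and split the data into three equal parts.

1. On the first part, run Algorithm 1 for each $k\le\bar k$ to obtain a unit vector $v_k$, chosen arbitrarily if a step is undefined.
2. On the second part, compute $F_k=S[v_k^{\otimes k}]$ at each order $k$, and let $\hat k$ maximize $|F_k|$.
3. On the third part, make one power step of order $\hat k$ from $v_{\hat k}$.

Proposition 4.4 gives $|v_{k^\star}\cdot w|\ge1/2$. Proposition 4.3 with $j=0$ gives $F_k=\beta_k(v_k\cdot w)^k+O(\sqrt{d/n})$ for all $k\le\bar k$. Therefore
$$|\beta_{\hat k}|\,|v_{\hat k}\cdot w|^{\hat k-1}\ge|\beta_{\hat k}|\,|v_{\hat k}\cdot w|^{\hat k}\ge2^{-\bar k}b-O(\sqrt{d/n})\gtrsim b.$$
The final step then has $\rho\gtrsim b\sqrt{n/d}$, so $\rho\ge2/\epsilon$ for large $C_{\bar k}$, and (8) applies. With a large enough constant in Markov's inequality, these bounds fail with total probability at most $2\exp(-6d^{1/(12\bar k)})\le\exp(-d^{1/(12\bar k)})$. ∎

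## D Concentration Lemmas

We keep the notation (3). For $a\in\mathbb R^n$, write $a_{\max}=\max_i|a_i|$. Recall that $\|a\|_r$ is the $L^r$ norm of the Euclidean length $|a|$.

**Lemma D.1 (Weights).** *Let $p$ be a polynomial of degree at most $k$ in Gaussian variables, with $\|p\|_2\le1$, coupled with $Y$ in any way. Let $a_1,\dots,a_n$ be independent copies of $\mathcal T(Y)p$. If $n\nu\ge d$, then*
$$\sqrt q\,\|a_{\max}\|_{2q}\lesssim(n\nu)^{-1/3}\sigma\sqrt n,\qquad\|a\|_{2q}\lesssim\sigma\sqrt n.$$

*Proof.* We have $\mathbb E|\mathcal T(Y)|^s\le\nu$ for $s\ge2$, and $\nu^{-1/L}\le e$. For $r\ge2$, Hölder's inequality and (H) give
$$\|a_1\|_r\le\|\mathcal T(Y)\|_{rL/(L-1)}\,\|p\|_{rL}\le(e\nu)^{1/r}(rL)^{k/2}.$$
In particular $\mathbb Ea_1^2\lesssim\sigma^2$. Now use $\|a_{\max}\|_{2q}\le n^{1/(2q)}\|a_1\|_{2q}$, together with $2q\ge12$ and $q^{(k+1)/2}\le q^k\lesssim(n\nu)^{1/12}$. This gives
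$$\sqrt q\,\|a_{\max}\|_{2q}\le\sqrt q\,(en\nu)^{1/12}(2qL)^{k/2}\lesssim(n\nu)^{1/6}L^{k/2},$$
which is the first claim.

For the second, apply (K) to $U_i=a_i^2$. Since $(\sum_ia_i^4)^{1/2}\le a_{\max}|a|$, Cauchy–Schwarz gives
$$\|a\|_{2q}^2=\Big\|\sum_ia_i^2\Big\|_q\le n\,\mathbb Ea_1^2+2\sqrt q\,\|a_{\max}\|_{2q}\,\|a\|_{2q}.$$
Hence $\|a\|_{2q}\le(n\,\mathbb Ea_1^2)^{1/2}+2\sqrt q\,\|a_{\max}\|_{2q}\lesssim\sigma\sqrt n$. ∎

**Lemma D.2 (Weighted Gaussian Products).** *Let $a\in\mathbb R^n$ be fixed, let $g_i,g_i'\sim\gamma_d$ be independent, and put $W=\sum_ia_i\,g_i{g_i'}^\top$. Then $\|W\|_q\lesssim\sqrt d\,|a|+d\,a_{\max}$.*

*Proof.* Assume $a\ne0$ and let $1/t=|a|/\sqrt d+2a_{\max}$. Then $t^2a_i^2\le1/4$, so for unit vectors $u,v$,
$$\mathbb Ee^{t\,u^\top Wv}=\prod_i(1-t^2a_i^2)^{-1/2}\le e^{t^2|a|^2}\le e^d.$$
By (N), $\mathbb Ee^{t|W|/2}\le81^de^d\le e^{6d}$. Thus $\Pr(t|W|/2>6d+s)\le e^{-s}$ for all $s\ge0$, and $\|W\|_q\le2(6d+q)/t\le24d/t$. ∎
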